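# Stability and Exact Convergence Rates at the Critical Equilibria of GANs with Kernel Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker, Pandit, Rangan and Fletcher studied gradient descent-ascent for a GAN with discrete distributions and a kernel discriminator. Assuming that the true points do not interact, they showed that a cluster of generated points is stable at a true point if it has less mass than that point, and unstable if it has more. They left open the case of equal mass. This is the case in which a generator with more points than the data matches the data exactly. We prove that these equilibria are asymptotically stable, with no isolation assumption and with sharp thresholds on the step sizes. From almost every nearby start, the Wasserstein error after $k$ steps has exact order $k^{-1/2}$. For equal masses and well-spread starts, the bounds are uniform in the number of generated points, and the leading constant is given by a convex program over positive semidefinite matrices. For the RBF kernel and arbitrary nearby starts, stability is uniform in the number of generated points at one isolated true point. It is not uniform for two true points in the plane, however far apart they are.

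## 1 Introduction

A minimal requirement on the training of a Generative Adversarial Network (GAN) is that a generator which matches the data should be stable under the updates. The *Isolated Points Model* of Becker et al. [1] is a setting in which this can be examined exactly. Both distributions are finite sums of point masses, the discriminator is a kernel model, and the kernel vanishes between neighborhoods of different true points.

The main theorem of [1] concerns a cluster of generated points located at a true point $x_i$. Let $\Delta_i$ be the true mass minus the mass of the cluster. For small step sizes, a cluster of at least two points is stable if $\Delta_i>0$ and unstable if $\Delta_i<0$. At $\Delta_i=0$ the Jacobian has the eigenvalue $1$, and [1, Section 3] leaves this case undecided. However, the two distributions agree exactly when every $\Delta_i$ vanishes. So if there are more generated points than true points, every exact solution contains a cluster of the undecided type.

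Isolation is a second limitation, since the RBF kernel never vanishes. The perturbation argument in the appendix of [1] requires exponential stability, which fails at these equilibria.

**Main Contributions.** We settle the critical case and remove the isolation assumption for it.

1. *Stability and step sizes:* Exact solutions are asymptotically stable below two explicit step-size thresholds, and unstable above either one (Theorem 1). For the RBF kernel this holds for any distinct true points and any kernel width. Under the hypotheses of [1], a cluster of at least two points is stable for small step sizes if and only if $\Delta_i\ge0$ (Corollary 1).

2. *Exact rate:* With more generated points than true points, the Wasserstein error has order $k^{-1/2}$ outside a null set of starts. For equal masses we identify this set exactly (Theorem 1).

3. *Limiting shape:* For equal masses and well-spread starts, the rescaled cluster covariances approach the minimizers of an explicit convex function. This gives the leading constant of the error. The admissible initial radius does not depend on the number of generated points (Theorem 2).

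4. *Role of isolation:* For one isolated true point and the RBF kernel, stability is uniform in the number of generated points and in the dimension. In dimension at least two, an arbitrarily distant second true point destroys uniformity in the number of generated points (Theorem 3).

**Prior work.** The closest result after [1] is [2], which computes the spectrum of the Jacobian for one isolated true point, equal generated masses and an isotropic kernel. In the critical case the spectral radius found there is at least $1$, so stability is not established. The local convergence theorems of [3, 4] allow neutral directions along a manifold of equilibria. Here the neutral directions do not come from other equilibria.

Over-parameterization is known to slow gradient descent to polynomial rates [5]. Davis, Drusvyatskiy and Jiang [6] describe minimizers with quartic growth. Wang, Charisopoulos and Fazel [7] exploit this geometry for Gaussian mixtures whose clusters carry the correct weights. The same quartic mechanism appears below. Those papers minimize a single loss, whereas we treat the two-player iteration up to its stability threshold.

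For the maximum mean discrepancy (MMD), gradient flows are studied in [8], and [9] proves rates for Sobolev-type kernels on the torus. The results on finitely supported targets in [10, 11] also optimize the masses, which are fixed here.

Our elimination of the fast variables is an explicit form of center manifold reduction [12]. Assumption 1 is modeled on the dual certificates of sparse recovery [13]. Lemma 5 uses the factorization of [14], and the principle behind [15] that a sufficiently spread initialization avoids non-optimal limits.

## 2 Model

**Distributions and discriminator:** As in [1], let
$$\mathbb P_r=\sum_{i=1}^{N_r}p_i\delta_{x_i},\qquad \mathbb P_g=\sum_{j=1}^{N_g}q_j\delta_{\tilde x_j}.$$
The $x_i\in\mathbb R^d$ are distinct, and the masses are fixed and positive. The discriminator is $f(x,\theta)=\langle\theta,a(x)\rangle$, where $a$ maps into a real Hilbert space $\mathcal H$. Its kernel is $K(x,x')=\langle a(x),a(x')\rangle$. The RBF kernel is $K(x,x')=e^{-|x-x'|^2/(2\sigma^2)}$.

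**Updates:** With $\lambda,\eta_d,\eta_g>0$ and $f^k=f(\cdot,\theta^k)$, the iteration of [1] is
$$\begin{aligned}\theta^{k+1}&=\theta^k+\eta_d\Big(\sum_ip_ia(x_i)-\sum_jq_ja(\tilde x_j^k)-\lambda\theta^k\Big),\\ \tilde x_j^{k+1}&=\tilde x_j^k+\gamma_j\nabla f^k(\tilde x_j^k),\qquad \gamma_j:=\eta_gq_j.\end{aligned}\tag{1}$$
We normalize the masses only by $\sum_jq_j\le1$. The system in one isolated region of [1] is then the case $N_r=1$ of (1).

**Clusters:** Partition the generated indices into nonempty sets $N_i$, one for each true point. For $j\in N_i$ put $u_j=\tilde x_j-x_i$. Define
$$\Delta_i=p_i-\sum_{j\in N_i}q_j,\qquad b_i=\sum_{j\in N_i}q_j^2,\qquad \Gamma_i=\eta_gb_i,\qquad q_{\min}=\min_jq_j.$$
If $\Delta=(\Delta_i)_i=0$, then $(\theta,u)=(0,0)$ is a fixed point of (1), which we call the *matched equilibrium*. Every equilibrium with $\mathbb P_g=\mathbb P_r$ has this form. We measure the error by
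$$U_k=\sum_jq_j|u_j^k|^2,\qquad E_k=\|\theta^k\|^2+U_k.$$
If $\Delta=0$ and each generated point is closest to its own true point, then $U_k=W_2^2(\mathbb P_g^k,\mathbb P_r)$.

**Constants:** Positive constants $c,C$ may depend on the kernel, the true points, $\lambda$, $\eta_d$, the $\Gamma_i$, and the smallest and largest $\gamma_j$. They have no other dependence on $N_g$. Constants implicit in asymptotic statements as $k\to\infty$ may depend on the trajectory.

## 3 Behavior Near the True Points

**Assumption 1.** The map $a$ is $C^3$ near the true points. The block matrix $[\partial_x\partial_{x'}K(x_i,x_l)]_{i,l}$ is positive definite. There is a $\theta^\circ\in\mathcal H$ with
$$\nabla f(x_i,\theta^\circ)=0,\qquad\nabla^2f(x_i,\theta^\circ)\preceq-I\qquad\text{for all }i.$$

The kernel hypothesis of [1] is that $K$ is smooth and that, at each true point,
$$\partial_xK(x_i,x_i)=0,\qquad\partial_x^2K(x_i,x_i)\prec0,\qquad\partial_x\partial_{x'}K(x_i,x_i)\succ0.\tag{2}$$

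**Lemma 1.** *Assumption 1 holds in the Isolated Points Model under (2). It also holds for the RBF kernel with any width and any distinct true points.*

Let $\Lambda$ be the largest eigenvalue of $[\sqrt{b_ib_l}\,\partial_x\partial_{x'}K(x_i,x_l)]_{i,l}$. Our step-size condition is
$$\eta_d\lambda<2\qquad\text{and}\qquad\eta_g\Lambda<\lambda.\tag{3}$$

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Under (3), there are $c,C>0$ such that $E_0+|\Delta|\le c\,q_{\min}$ implies*
$$E_k\le C\Big(\frac{E_0}{1+kE_0}+|\Delta|\Big)\qquad\text{for all }k\ge0.\tag{4}$$
*In particular, if $\Delta=0$, the matched equilibrium is asymptotically stable.*

*(b) If $\Delta=0$, and $\eta_d\lambda>2$ or $\eta_g\Lambda>\lambda$, the matched equilibrium is unstable.*

*(c) If $\Delta=0$, each trajectory in (a) either converges geometrically or satisfies*
$$W_2(\mathbb P_g^k,\mathbb P_r)\asymp k^{-1/2},\qquad\mathrm{MMD}(\mathbb P_g^k,\mathbb P_r)\asymp\|\theta^k\|\asymp k^{-1}.\tag{5}$$
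*If $N_g>N_r$, then for each $\theta^0$ the geometric alternative occurs only on a Lebesgue-null set of initial positions. If the masses within each cluster are equal, it occurs exactly when the points of each cluster start at a common location.*

**Unequal total masses:** Part (a) also limits the size of the instability found in [1]. A small excess of generated mass causes a long-run root mean square error of at most $O(|\Delta|^{1/2})$. This order is attained. For the RBF kernel, take one true point of mass $p$ at the origin and two generated points of mass $(p+|\Delta|)/2$ at $\pm y$. Direct substitution gives an equilibrium when $|y|^2=\frac23\sigma^2\log(1+|\Delta|/p)$.

**The Isolated Points Model:** Theorem 1 completes the classification of clusters in [1] without additional hypotheses.

**Corollary 1.** *Consider the Isolated Points Model under (2). Fix $\lambda$ and $\mu=\eta_g/\eta_d$, and let $\eta_d$ be sufficiently small.*

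*(a) In a region with $|N_i|\ge2$, the equilibrium with all generated points at $x_i$ is asymptotically stable if $\Delta_i\ge0$, and unstable if $\Delta_i<0$.*

*(b) Suppose both distributions have total mass one and $\max_jq_j\le\min_ip_i$. An equilibrium with $\operatorname{supp}\mathbb P_g\subseteq\operatorname{supp}\mathbb P_r$ is stable if and only if $\mathbb P_g=\mathbb P_r$.*

Part (b) was shown in [1] for $N_g=N_r$ and uniform masses.

## 4 Limiting Shape of the Clusters

In this section and the next, $\Delta=0$, all generated masses are equal, and (3) holds. Write $\gamma$ for the common value of the $\gamma_j$. We keep $\gamma$ fixed as $N_g$ varies. Since $\Gamma_i=\gamma p_i$, condition (3) does not depend on $N_g$.

Let $\bar u_i$ be the mean of the $u_j$ over $N_i$, and set
$$S_i=\sum_{j\in N_i}q_j(u_j-\bar u_i)(u_j-\bar u_i)^\top .$$
Let $P$ be the orthogonal projection of $\mathcal H$ onto $\{\theta:\nabla f(x_i,\theta)=0\text{ for all }i\}$. For a tuple $X=(X_i)$ of symmetric $d\times d$ matrices, write $\operatorname{tr}X=\sum_i\operatorname{tr}X_i$ and define
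$$TX=\frac12\sum_i\sum_{\alpha,\beta}(X_i)_{\alpha\beta}\,\partial_\alpha\partial_\beta a(x_i),\qquad F(X)=\frac\gamma\lambda\|PTX\|^2-\frac12\operatorname{tr}X.\tag{6}$$
We minimize the convex quadratic $F$ over the cone $\mathcal C=\{X:X_i\succeq0\text{ for all }i\}$. Its minimum $F_*$ is attained and is negative.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Along every trajectory in Theorem 1(a), $kU_k$ converges. Its limit belongs to a finite set determined by $F$.*

*(b) For every $\kappa>0$ there are $\varepsilon_0,C>0$, independent of $N_g$, with the following property. Suppose $0<\varepsilon\le\varepsilon_0$ and*
$$\|\theta^0\|\le\varepsilon,\qquad\max_j|u_j^0|\le\varepsilon,\qquad S_i^0\succeq\kappa\varepsilon^2I\quad\text{for all }i.\tag{7}$$
*Then, for all $k$,*
$$U_k\le\frac{C\varepsilon^2}{1+k\varepsilon^2},\qquad\max_j|u_j^k|\le\frac{C\varepsilon}{(1+k\varepsilon^2)^{1/4}}.$$
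*Moreover, $\operatorname{dist}(kS^k,\operatorname{argmin}_{\mathcal C}F)\to0$ and $kU_k\to-4F_*$.*

The limit in (b) does not depend on the start, on $\eta_d$, or on the masses $p_i$.

The last condition in (7) is typical of random starts. If the points are drawn independently and uniformly from the $\varepsilon$-balls and $\kappa<\min_ip_i/(d+2)$, it holds with probability tending to one as $N_g\to\infty$.

## 5 Role of Isolation and the Kernel Width

The neighborhood in Theorem 1 shrinks as $N_g$ grows. Theorem 2 avoids this by requiring a well-spread start. The next result shows that neither restriction is needed for one isolated true point with the RBF kernel, but that in general they cannot both be dropped.

**Theorem 3.** *Let $K$ be the RBF kernel.*

*(a) Let $N_r=1$. There are $\varepsilon_0,C>0$, independent of $N_g$ and $d$, such that $\max\{\|\theta^0\|,\max_j|u_j^0|\}\le\varepsilon\le\varepsilon_0$ implies*
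$$\max_j|u_j^k|\le C\varepsilon,\qquad U_k\le\frac{C\varepsilon^2}{1+k\varepsilon^2},\qquad\lim_{k\to\infty}kU_k=\frac r{r+2}\cdot\frac{\lambda\sigma^4}\gamma$$
*for some integer $0\le r\le\min\{d,N_g-1\}$. Here $r=0$ exactly when all generated points start at a common location. Under the hypotheses of Theorem 2(b), $r=d$.*

*(b) Let $d\ge2$, $N_r=2$, $p_1=p_2=1/2$ and $|x_1-x_2|\ge\sqrt3\,\sigma$. There is an $r_1>0$ such that, for every $\varepsilon>0$, some $N_g$ and some start with $\theta^0=0$ and $\max_j|u_j^0|\le\varepsilon$ give $\sup_{k,j}|u_j^k|>r_1$.*

The mechanism in (b) is the slow decay of the discriminator. The spread of one cluster induces a repelling curvature of order $1/k$ at the other true point. Its coefficient is very small when the points are far apart, but its sum over $k$ diverges.

Part (a) also quantifies the cost of a wide kernel. For $N_r=1$, the second inequality in (3) reads $\gamma p_1<\lambda\sigma^2$. Hence $\lim_k kU_k>p_1\sigma^2/3$ whenever $r\ge1$, for every choice of $\lambda,\eta_d,\eta_g$ allowed by (3).

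## 6 Conclusion

Exact solutions of this GAN are stable even when the generator has redundant points and the true points interact. Redundancy changes geometric convergence into convergence of order $k^{-1/2}$, and for equal masses and well-spread starts a convex program gives the constant.

The results are local, and we have not decided the cases of equality in (3). Theorem 3(b) shows that a point can leave a fixed neighborhood. Whether such points can fail to return remains open.

# Appendix

## A Review of Standard Results

A fixed point is *stable* if trajectories that start sufficiently close to it remain in any prescribed neighborhood. It is *asymptotically stable* if, in addition, all nearby trajectories converge to it. We use three published facts.

- **(A1)** A fixed point of a $C^2$ map on a Banach space is unstable if the derivative there has spectral radius greater than one [16, Theorem 5.1.5].
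- **(A2)** A bounded trajectory of the gradient flow of a real polynomial converges to a critical point [17].
- **(A3)** A real polynomial has finitely many critical values. This is the semialgebraic Sard theorem [18].

## B Local Estimates

**Proof of Lemma 1.** Under isolation and (2), the matrix in Assumption 1 is block diagonal with positive definite blocks. A large multiple of $\sum_ia(x_i)$ serves as $\theta^\circ$.

For the RBF kernel, a linear combination of the vectors $\partial^\alpha a(x_i)$, $|\alpha|\le2$, has squared norm
$$\int\Big|\sum_l\pi_l(t)e^{\mathrm i t\cdot x_l}\Big|^2d\nu(t).$$
Here $\nu$ is a nondegenerate Gaussian measure and the $\pi_l$ are polynomials that encode the coefficients. Exponentials with distinct frequencies are linearly independent over the polynomials, so these vectors are linearly independent. Thus the Gram matrix in Assumption 1 is positive definite, and the gradients and Hessians of $f$ at the true points can be prescribed freely. ∎

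**Coordinates.** For $j\in N_i$ define
$$m_i=\sum_{j\in N_i}q_ju_j,\qquad z_j=u_j-\frac{\gamma_j}{\Gamma_i}m_i,\qquad S_i=\sum_{j\in N_i}q_jz_jz_j^\top,$$
and put $s=\operatorname{tr}S$ and $R=\max_j|z_j|$. Then $\sum_{j\in N_i}q_jz_j=0$, $s\le R^2$ and $U\asymp s+|m|^2$. For equal masses, $S$ agrees with Section 4. We measure tuples of matrices by $\|\cdot\|_1$, the sum of their nuclear norms, and use the trace inner product.

Let $Gm=\sum_iDa(x_i)m_i$, so that $G^*\theta=(\nabla f(x_i,\theta))_i$. By Assumption 1, $G$ is injective, and $P$ is the projection onto $\ker G^*$. With $\Gamma=\operatorname{diag}(\Gamma_iI)$ and $w=(\theta,m)$, set
$$Mw=\big((1-\eta_d\lambda)\theta-\eta_dGm,\ \ m+\Gamma G^*\theta\big).$$

**Lemma 2.** *The spectral radius of $M$ is less than one under (3). It exceeds one if either inequality in (3) is strictly reversed.*

*Proof.* Let $B=\operatorname{diag}(b_iI)$. Use $B^{-1/2}m$ in place of $m$, and take a singular value decomposition of $GB^{1/2}$. Its singular values $\varsigma$ are positive, and $\max\varsigma^2=\Lambda$. Then $M$ is the direct sum of $(1-\eta_d\lambda)I$ on $\ker G^*$, which contains $\theta^\circ\ne0$, and the blocks
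$$\begin{pmatrix}1-\eta_d\lambda&-\eta_d\varsigma\\ \eta_g\varsigma&1\end{pmatrix}.$$
The characteristic polynomial $\chi$ of a block satisfies
$$\chi(1)=\eta_d\eta_g\varsigma^2,\qquad\chi(-1)=2(2-\eta_d\lambda)+\eta_d\eta_g\varsigma^2,\qquad\chi(0)=1-\eta_d(\lambda-\eta_g\varsigma^2).$$
Under (3), $\chi(\pm1)>0$ and $\chi(0)<1$, which places both roots in the open unit disk. If $\eta_g\Lambda>\lambda$, some block has determinant greater than one. If $\eta_d\lambda>2$, then $|1-\eta_d\lambda|>1$. ∎

Assume (3) for the rest of this section. Fix $\rho<1$ above the spectral radius of $M$. The norm $\|w\|_*=\sum_{n\ge0}\rho^{-n}\|M^nw\|$ is equivalent to the original one and satisfies $\|Mw\|_*\le\rho\|w\|_*$.

**The fast variables.** Define $w_S=(\theta_S,m_S)$ and $\xi$ by
$$\theta_S=-\lambda^{-1}PTS,\qquad m_S=-(G^*G)^{-1}G^*TS,\qquad\xi=\|w-w_S\|_*.$$
Since $G^*\theta_S=0$ and $\lambda\theta_S+Gm_S+TS=0$, we have
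$$w_S=Mw_S-(\eta_dTS,0).\tag{8}$$
Put $H_i(S)=-\nabla^2f(x_i,\theta_S)$. For symmetric tuples $S,S'$,
$$\langle H(S),S'\rangle=-2\langle\theta_S,TS'\rangle=\frac2\lambda\langle PTS,PTS'\rangle.\tag{9}$$
For $S\in\mathcal C$, Assumption 1 gives $\|\theta^\circ\|\,\|PTS\|\ge|\langle\theta^\circ,TS\rangle|\ge s/2$. Therefore
$$\langle H(S),S\rangle\ge c_0s^2,\qquad c_0=(2\lambda\|\theta^\circ\|^2)^{-1},\qquad\text{and}\qquad\|\theta_S\|\asymp s.\tag{10}$$

A superscript $+$ denotes the value after one step of (1).

**Lemma 3.** *There are $r_0,A,c_1,C>0$ and $\rho_1<1$ with the following property. If $R\le r_0$ and $\xi\le r_0$, then*
$$\|S^+-S\|_1\le C(\xi+s)(s+\xi^2),\tag{11}$$
$$\xi^+\le\rho_1\xi+CRs+C|\Delta|.\tag{12}$$
*Moreover, $\mathcal L=\sum_j(q_j/\gamma_j)|z_j|^2+A\xi^2$ satisfies*
$$\mathcal L^+\le\mathcal L-c_1\mathcal L^2+C|\Delta|^2.\tag{13}$$
*Whenever $s\le1$, we have $\mathcal L\asymp E$.*

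*Proof.* The last claim follows from $\|w_S\|\le Cs$ and $U\asymp s+|m|^2$. The constants below do not depend on $r_0$ once it is small. We have $s\le R^2\le R\le r_0$ and
$$\|\theta\|+|m|\le C(\xi+s),\qquad U\le C(s+\xi^2),\qquad|u_j|\le|z_j|+C|m|\le Cr_0.\tag{14}$$

*Step 1: the spread.* For $j\in N_i$, let
$$g_j=\nabla f(\tilde x_j)-\nabla f(x_i),\qquad\bar g_i=\Gamma_i^{-1}\sum_{j\in N_i}q_j\gamma_jg_j.$$
Then $|g_j|\le C\|\theta\||u_j|$ and $|\bar g_i|\le C\|\theta\|U^{1/2}$. The generator update becomes
$$m_i^+=m_i+\Gamma_i\nabla f(x_i)+\Gamma_i\bar g_i,\qquad z_j^+=z_j+\gamma_j(g_j-\bar g_i).\tag{15}$$
Hence $\sum_jq_j|z_j^+-z_j|^2\le C\|\theta\|^2U$. By Cauchy–Schwarz,
$$\|S^+-S\|_1\le C\|\theta\|(sU)^{1/2}+C\|\theta\|^2U.$$
With (14), this proves (11).

*Step 2: the fast variables.* Let $\Psi=\sum_i\sum_{j\in N_i}q_j(a(\tilde x_j)-a(x_i))$. Taylor's formula and (14) give
$$\Psi=Gm+TS+O(|m|s^{1/2}+|m|^2+Rs)=Gm+TS+O(r_0\xi+Rs).\tag{16}$$
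The discriminator update is
$$\theta^+=(1-\eta_d\lambda)\theta-\eta_d\Psi+\eta_d\sum_i\Delta_ia(x_i).$$
Also $|\bar g_i|\le C(r_0\xi+Rs)$ by (14). Combining these facts with (8) and (15),
$$w^+-w_S=M(w-w_S)+O(r_0\xi+Rs+|\Delta|).$$
By (11), $\|w_{S^+}-w_S\|\le C(r_0\xi+Rs)$. This proves (12) with $\rho_1=(1+\rho)/2$ when $r_0$ is small.

*Step 3: the Lyapunov function.* Write $J=\sum_j(q_j/\gamma_j)|z_j|^2$. Since $\sum_{j\in N_i}q_jz_j=0$, equation (15) gives
$$J^+-J=2\sum_jq_jz_j\cdot g_j+O(\|\theta\|^2U).$$
Taylor's formula gives
$$g_j=-H_i(S)z_j+O(\xi|z_j|+\|\theta\||m|+\|\theta\|R|z_j|).$$
Using (10), (14) and Young's inequality, we obtain, for small $r_0$,
$$J^+-J\le-2c_0s^2+C\xi s+Cr_0(\xi^2+s^2)\le-c_0s^2+C_1\xi^2.$$
Squaring (12) gives $(\xi^+)^2\le\rho_2\xi^2+C(r_0^2s^2+|\Delta|^2)$ for a fixed $\rho_2<1$. Take $A=(C_1+1)/(1-\rho_2)$, and then decrease $r_0$. This yields
$$\mathcal L^+\le\mathcal L-\tfrac12c_0s^2-\xi^2+C|\Delta|^2.$$
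Since $\mathcal L^2\le C(s^2+\xi^2)$, inequality (13) follows. ∎

## C Proof of Theorem 1

**Part (a).** Write the right side of (13) as $\varphi(\mathcal L)$, where $\varphi(t)=t-c_1t^2+c_1t_\Delta^2$ and $t_\Delta$ is a constant multiple of $|\Delta|$. The function $\varphi$ is increasing on $[0,1/(2c_1)]$. Let $t_k=\mathcal L_0/(1+c_1k\mathcal L_0)$. We show by induction that $\mathcal L_k\le t_k+t_\Delta$.

Suppose this holds at step $k$. Then $\mathcal L_k\le Cc\,q_{\min}$, so $R_k^2\le s_k/q_{\min}\le Cc$ and $\xi_k^2\le Cc$. For small $c$, Lemma 3 applies and $t_k+t_\Delta\le1/(2c_1)$. Hence
$$\mathcal L_{k+1}\le\varphi(t_k+t_\Delta)\le t_k-c_1t_k^2+t_\Delta\le t_{k+1}+t_\Delta.$$
Since $\mathcal L\asymp E$, this proves (4).

**Part (b).** In the coordinates $(w,z)$, the update map is $C^2$ and its derivative at the matched equilibrium is $M\oplus I$. Apply Lemma 2 and (A1).

**Part (c).** We decrease $c$ when necessary, so that $R_k$ and $\xi_k$ are as small as required for all $k$.

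*Case 1: $s_k\le\xi_k$ for every $k$.* By (12), $\xi_{k+1}\le(\rho_1+CR_k)\xi_k$. Thus $\xi_k$, $s_k$ and $E_k$ decay geometrically.

*Case 2: $\xi_k<s_k$ for some $k$.* By (11) and (12),
$$\xi_{k+1}\le(\rho_1+CR_k)s_k<(1-Cs_k)s_k\le s_{k+1}.$$
So $\xi<s$ at all later times, and $1/s_{k+1}\le1/s_k+2C$ from then on. Together with (a), this gives $s_k\asymp1/k$. Consequently $R_k=O(k^{-1/2})$, and (12) gives
$$\xi_k=O(k^{-3/2}).\tag{17}$$
It follows that $U_k\asymp1/k$ and $\theta^k=\theta_{S^k}+O(k^{-3/2})$. By (16), $\Psi^k=-\lambda\theta_{S^k}+O(k^{-3/2})$. The MMD equals $\|\Psi^k\|$, so (10) proves (5).

*The exceptional set.* We claim that two trajectories in Case 1 with the same $w^0$ have the same $z^0$. Let $\alpha_k$ be the $\|\cdot\|_*$-distance between their $w$ components. Let $\beta_k$ be the distance between their $z$ components in the norm $\max_j|z_j|$.

On a small ball of radius $t$ in these norms, the update minus its linear part has Lipschitz constant at most $Ct$. Hence
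$$\alpha_{k+1}\le\rho\alpha_k+\epsilon_k(\alpha_k+\beta_k),\qquad\beta_{k+1}\ge\beta_k-\epsilon_k(\alpha_k+\beta_k),$$
where $\epsilon_k\le(1-\rho)/4$ and $\sum_k\epsilon_k<\infty$. Starting from $\alpha_0=0$, induction gives $\alpha_k\le\beta_k$ and
$$\beta_k\ge\beta_0\prod_{l<k}(1-2\epsilon_l).$$
The product is bounded away from zero, while $\beta_k\to0$. Thus $\beta_0=0$, as claimed.

Fix $\theta^0$. The starts in Case 1 form a closed subset of the neighborhood in (a), and this set meets each fiber $\{m^0=\text{const}\}$ at most once. The fibers have dimension $(N_g-N_r)d$. If $N_g>N_r$, the set is null by Fubini's theorem.

Finally, suppose the masses within each cluster are equal. Then $z=0$ means that the points of each cluster coincide. This property is preserved by (1), and it implies Case 1. Replacing $z^0$ by $0$ does not increase $E_0$. By the claim, $z^0=0$ is therefore the only start in its fiber that falls in Case 1. ∎

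## D Proof of Corollary 1

**Part (a).** The case $\Delta_i=0$ follows from Lemma 1 and Theorem 1. The other two cases are due to [1], and we include short proofs.

The equilibrium discriminator is $f^*=\Delta_iK(\cdot,x_i)/\lambda$. In the variables $\theta$ and $v=u/\sqrt\mu$, the Jacobian is $I+\eta_d\mathcal A$, where
$$\mathcal A=\begin{pmatrix}-\lambda I&-L\\L^*&-Q\end{pmatrix},\qquad Lv=\sqrt\mu\sum_jq_jDa(x_i)v_j,\qquad Q=-\mu\operatorname{diag}\big(q_j\nabla^2f^*(x_i)\big).$$

If $\Delta_i>0$, then $Q\succ0$ and $\mathcal A+\mathcal A^*$ is uniformly negative definite. Hence $\|I+\eta_d\mathcal A\|<1$ for small $\eta_d$, and the update is a local contraction.

If $\Delta_i<0$, then $Q\prec0$. Since $|N_i|\ge2$, we have $\ker L\ne0$. The symmetric matrix $(t+\lambda)(tI+Q)+L^*L$ therefore has a negative eigenvalue at $t=0$, and it is positive definite for large $t$. So it has a null vector $v\ne0$ for some $t>0$. The vector $(-Lv/(t+\lambda),v)$ is an eigenvector of $\mathcal A$ with eigenvalue $t$. Instability follows from (A1).

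**Part (b).** If $\mathbb P_g=\mathbb P_r$, apply Theorem 1. Otherwise some $\Delta_i$ is negative. The bound on the masses forces $|N_i|\ge2$, and (a) applies to that region. ∎

## E Proof of Theorem 2

Let $\omega$ be the largest diameter of a cluster, so that $R\le\omega\le2R$. Put
$$\zeta=\xi+\omega s,\qquad h(S)=\min_i\lambda_{\min}(H_i(S)).$$
Products of tuples of matrices are taken componentwise.

**Lemma 4.** *After decreasing $r_0$, there are constants $A_1,C_2$ such that $\omega,\xi\le r_0$ imply*
$$\tilde x_j^+-\tilde x_l^+=\big(I-\gamma H_i(S)+O(\zeta)\big)(\tilde x_j-\tilde x_l)\qquad(j,l\in N_i),\tag{18}$$
$$S^+=S-\gamma\big(H(S)S+SH(S)\big)+O(\zeta s),\tag{19}$$
$$\hat\omega^+\le\hat\omega\exp\big(-\gamma h(S)+C_2\omega s\big),\qquad\text{where }\hat\omega:=\omega e^{A_1\xi}\in[\omega,2\omega].\tag{20}$$

*Proof.* For $x$ in the convex hull of cluster $i$, (14) gives
$$\|\nabla^2f(x)+H_i(S)\|\le C\xi+C\|\theta\|(R+|m|)\le C\zeta.$$
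Integrating along the segment from $\tilde x_l$ to $\tilde x_j$ proves (18). Substituting (18) in the identity
$$S_i=\frac1{2p_i}\sum_{j,l\in N_i}q_jq_l(\tilde x_j-\tilde x_l)(\tilde x_j-\tilde x_l)^\top$$
proves (19). The term that is quadratic in $H$ is $O(s^3)$, which is $O(\zeta s)$.

Since $\gamma\|H_i(S)\|\le1$, equation (18) also gives $\omega^+\le\omega\exp(-\gamma h(S)+C\zeta)$. With this $C$, take $A_1=C/(1-\rho_1)$. Then (12) gives (20). ∎

**The limiting flow.** By (9),
$$F(X)=\frac\gamma2\langle H(X),X\rangle-\frac12\operatorname{tr}X,\qquad Y(X):=\nabla F(X)=\gamma H(X)-\frac12I.$$
By (10), $F$ has compact sublevel sets in $\mathcal C$. It is negative at small nonzero elements of $\mathcal C$. Consider the differential equation
$$\dot X=\mathcal B(X):=-Y(X)X-XY(X).\tag{21}$$
Along it, $\frac d{d\tau}F(X)=-\mathcal D(X)$, where $\mathcal D(X)=2\operatorname{tr}(YXY)\ge0$ on $\mathcal C$.

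Call $X\in\mathcal C$ *critical* if $\mathcal D(X)=0$, or equivalently $Y(X)X=0$. Taking the trace of this equation shows that
$$\operatorname{tr}X=-4F(X)\qquad\text{at every critical }X.\tag{22}$$
By convexity, the minimizers of $F$ on $\mathcal C$ are exactly the critical points with $Y(X)\succeq0$.

**Lemma 5.** *The function $F$ takes finitely many values on the critical points. If every $X_i(0)$ is positive definite, the solution of (21) converges to a minimizer of $F$ on $\mathcal C$.*

*Proof.* Write $X_i=Z_iZ_i^\top$ with $Z_i\in\mathbb R^{d\times d}$. The polynomial $\frac12F(ZZ^\top)$ has gradient $YZ$. Its critical points correspond to the critical $X$, so the first claim follows from (A3).

Start the gradient flow $\dot Z=-YZ$ at $X(0)^{1/2}$. Then $X=ZZ^\top$ solves (21). The flow is bounded because the polynomial is coercive. By (A2), $X(\tau)$ converges to a critical point. Let $Y^\infty$ be the limit of $Y$. Each $Z_i(\tau)$ is invertible, since it solves a linear equation with an invertible initial value.

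Suppose $Y_i^\infty$ has negative eigenvalues, all at most $-g<0$. Let $\Pi$ be the projection onto their eigenspaces. Choose $\tau_0$ so that $\|Y_i-Y_i^\infty\|\le g/4$ for $\tau\ge\tau_0$. By invertibility, there is a $v$ such that $y(\tau)=Z_i(\tau)v$ is a nonzero element of the range of $\Pi$ at time $\tau_0$.

Put $\psi=|\Pi y|^2-|(I-\Pi)y|^2$. For $\tau\ge\tau_0$, as long as $\psi\ge0$,
$$\dot\psi\ge2g|\Pi y|^2-\tfrac g2|y|^2\ge g|\Pi y|^2\ge g\psi.$$
Since $\psi(\tau_0)>0$, this forces $\psi\to\infty$, contradicting boundedness. Hence $Y^\infty\succeq0$, and the limit is a minimizer. ∎

**Rescaling the iterates.** Let $n_k=k+n_0$ with $n_0\ge1$, and set $X^k=n_kS^k$. Suppose that, up to step $k$, the hypotheses of Lemma 4 hold and $\operatorname{tr}X^l\le C$. Then (19) gives
$$X^{k+1}=X^k+n_k^{-1}\mathcal B(X^k)+O(n_k^{-2}+\zeta_k).\tag{23}$$
Since $F$ is quadratic, it follows that
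$$F(X^{k+1})\le F(X^k)-n_k^{-1}\mathcal D(X^k)+C(n_k^{-2}+\zeta_k).\tag{24}$$
Summing (12) gives
$$\sum_{l\le k}\zeta_l\le C\Big(\xi_0+\sum_{l\le k}\frac{\omega_l}{n_l}\Big).\tag{25}$$

**Lemma 6.** *Suppose the hypotheses of Lemma 4 hold at every step, $s_k=O(1/k)$ and $\omega_k=O(k^{-1/4})$. Then $F(X^k)$ has a limit $F_\infty$, every limit point of $X^k$ is critical, and $kU_k\to-4F_\infty$.*

*Proof.* By (25), the errors in (23) and (24) are summable. Therefore $F(X^k)$ converges and $\sum_k\mathcal D(X^k)/n_k<\infty$.

Suppose a limit point $\bar X$ has $\mathcal D(\bar X)>0$. Choose a ball around $\bar X$ on which $\mathcal D\ge\mathcal D(\bar X)/2$. By (23), after each sufficiently late visit to the ball of half that radius, the sequence stays in the full ball over a range of indices on which $\sum1/n_k$ exceeds a fixed positive number. This contradicts the convergence of the series.

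Thus all limit points are critical, and (22) gives $\operatorname{tr}X^k\to-4F_\infty$. Finally, (12) gives $\xi_k=O(k^{-5/4})$, so $|m^k|=O(1/k)$ by (14). Since $U=s+\sum_i|m_i|^2/p_i$, the claim follows. ∎

**Part (a).** On these trajectories, $s_k=O(1/k)$ and $\omega_k=O(k^{-1/2})$. Apply Lemma 6, starting from a late enough step, and then Lemma 5.

**Part (b).** Constants may now depend on $\kappa$. By compactness and Lemma 5, there is a $\beta>0$ such that the set $\mathcal K=\{X\in\mathcal C:F(X)\le F_*+\beta\}$ has two properties:

- Every critical point in $\mathcal K$ is a minimizer.
- We have $\gamma h(X)\ge3/8$ on $\mathcal K$. This is possible because $\gamma h\ge1/2$ at the minimizers.

The set $\mathcal K_0=\{X:X_i\succeq\kappa I\text{ for all }i,\ \operatorname{tr}X\le1\}$ is compact. Lemma 5, continuous dependence on initial data and monotonicity of $F$ give a time $\tau_*$ such that every solution of (21) starting in $\mathcal K_0$ has $F\le F_*+\beta/3$ for $\tau\ge\tau_*$.

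Take $n_0=\varepsilon^{-2}$. Then $X^0\in\mathcal K_0$ and $\mathcal L_0\le C\varepsilon^2$. As long as $\omega\le r_0$ has held at all earlier steps, (13) gives
$$\mathcal L_k\le C/n_k,\qquad\text{and hence}\qquad\xi_k\le C\varepsilon,\quad\operatorname{tr}X^k\le C.\tag{26}$$
It remains to control $\omega$, which we do in two stages.

*Reaching $\mathcal K$.* Let $k_1$ be the first index with $\sum_{k<k_1}1/n_k\ge\tau_*$. This sum is at most $\tau_*+1$, so $n_{k_1}\le C\varepsilon^{-2}$. By (20) and (26), $\hat\omega_{k+1}\le\hat\omega_ke^{C/n_k}$. For small $\varepsilon$, induction gives $\omega_k\le C\varepsilon\le r_0$ for all $k\le k_1$.

By (25), the errors in (23) up to $k_1$ sum to $O(\varepsilon)$. So (23) is a perturbed Euler scheme for (21) on a bounded time interval, and $\mathcal B$ is Lipschitz on bounded sets. By the discrete Gronwall inequality, $X^{k_1}$ is within $O(\varepsilon)$ of the solution of (21) at time $\sum_{k<k_1}1/n_k$. For small $\varepsilon$, this gives $F(X^{k_1})\le F_*+\beta/2$.

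*Staying in $\mathcal K$.* By (26), there is a constant $r_2\le r_0$ such that $\omega_l\le r_2$ implies $C_2\omega_ls_l\le1/(8n_l)$. Suppose that $X^l\in\mathcal K$ and $\omega_l\le r_2$ for $k_1\le l\le k$. For these $l$ we have $\gamma h(S^l)\ge3/(8n_l)$, so (20) gives
$$\hat\omega_{l+1}\le\hat\omega_le^{-1/(4n_l)}\le\hat\omega_l\,(n_l/n_{l+1})^{1/4}.$$
Together with the first stage, this yields
$$\omega_l\le C\varepsilon(\varepsilon^2n_l)^{-1/4}\qquad\text{for all }l\le k+1.\tag{27}$$
Hence $\sum_{l\le k}\omega_l/n_l\le C\varepsilon$. By (24) and (25),
$$F(X^{k+1})\le F_*+\beta/2+C\varepsilon.$$
These constants do not depend on $k$. For small $\varepsilon$ we conclude that $X^{k+1}\in\mathcal K$ and $\omega_{k+1}\le r_2$, which closes the induction.

The two bounds in the theorem now follow from (14), (26) and (27). By Lemma 6, every limit point of $X^k$ is a critical point in $\mathcal K$, and is therefore a minimizer. Lemma 6 also gives $kU_k\to-4F_*$. ∎

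## F Proof of Theorem 3

**Part (a).** The odd derivatives of the Gaussian vanish at the origin, so $PT=T$. Its fourth derivatives give
$$H(S)=\frac{2S+(\operatorname{tr}S)I}{2\lambda\sigma^4},\qquad\text{and so}\qquad h(S)\ge\frac s{2\lambda\sigma^4}.\tag{28}$$
By (13) and (20), both $\mathcal L$ and $\hat\omega$ are nonincreasing as long as
$$\xi\le r_0\qquad\text{and}\qquad\omega\le\min\{r_0,\ \gamma/(2\lambda\sigma^4C_2)\}.$$
Initially $\mathcal L\le C\varepsilon^2$ and $\hat\omega\le4\varepsilon$. For small $\varepsilon$, these conditions therefore hold at every step. The two bounds follow from (13) and (14).

The constants in Lemmas 3 and 4 involve the kernel only through $\|\theta^\circ\|$, $\|(G^*G)^{-1}\|$, the norm $\|\cdot\|_*$, and the operator norms of $D^na$ for $n\le3$. Here
$$\theta^\circ=\sigma^2a(x_1),\qquad G^*G=\sigma^{-2}I,\qquad\|D^na(x)\|^2=(2n-1)!!\,\sigma^{-2n}.$$
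Also, $M$ is the orthogonal sum of a scalar operator and $d$ copies of one $2\times2$ matrix that does not depend on $d$ or $N_g$. Thus the constants are independent of $d$ and $N_g$.

For fixed $N_g$ and $d$, the trajectory eventually enters the neighborhood of Theorem 1, so Lemma 6 applies. By (28), the nonzero eigenvalues of a critical $X$ of rank $r$ all equal $\lambda\sigma^4/((r+2)\gamma)$. Since $\operatorname{rank}S^k\le\min\{d,N_g-1\}$, the stated limit follows. By (22), the minimizer has $r=d$.

Finally, the matrices in (18) are invertible for small $\varepsilon$, so distinct points never merge. Theorem 1(c) then shows that $r=0$ exactly when all points coincide initially.

**Part (b).** Rescale so that $\sigma=1$. Place $x_2=0$ and $x_1=\ell e_1$, where $\ell\ge\sqrt3$. Write $y=(y_1,y_\perp)$ and $\phi(t)=e^{-t^2/2}$.

*Step 1: a sign.* Let $g(y)=\langle P\partial_1^2a(x_2),a(y)\rangle$. We claim that $g(y)=g_0(y_1)e^{-|y_\perp|^2/2}$, where
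$$g_0(t)=(t^2-1)\phi(t)-\alpha t\phi(t)-\beta(t-\ell)\phi(t-\ell)$$
and $\alpha,\beta$ are determined by $g_0'(0)=g_0'(\ell)=0$. Indeed, this function corresponds to $\partial_1^2a(x_2)$ minus an element of the range of $G$, and its gradient vanishes at both true points.

With $\vartheta=(\ell^2-1)\phi(\ell)\in(0,1)$, the two equations give
$$\alpha=\vartheta\beta,\qquad\beta=\frac{(3\ell-\ell^3)\phi(\ell)}{1-\vartheta^2}\le0.$$
Therefore $g(x_1)=(\ell^2-1-\alpha\ell)\phi(\ell)>0$. Choose $r_1>0$ such that $g\ge g(x_1)/2$ on the closed ball of radius $r_1$ around $x_1$.

*Step 2: a reference trajectory.* It suffices to treat small $\varepsilon$. Take $\theta^0=0$ and four generated points of mass $1/4$, two at $x_1$ and one at each of $\pm\varepsilon e_1$. By induction, the points stay on the first axis, and each $f^k(y)$ is a function of $y_1$ times $e^{-|y_\perp|^2/2}$.

The first two points stay together, so $S_1^k=0$ and $S_2^k=s_ke_1e_1^\top$. Theorem 1 and (17) give $\sup_k\|\theta^k\|\le C\varepsilon$ and $s_k\asymp1/k$. They also give, uniformly in $y$,
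$$f^k(y)=-\frac{s_k}{2\lambda}g(y)+O(k^{-3/2}).$$

*Step 3: a point of zero mass.* Let $y^0=x_1+\varepsilon e_2$ and $y^{k+1}=y^k+\gamma\nabla f^k(y^k)$. Its second coordinate satisfies
$$y_2^{k+1}=\big(1-\gamma f^k(y^k)\big)y_2^k.$$
For small $\varepsilon$, every factor is at least $1/2$. If $y^k$ stayed in the ball of Step 1, the factors would be at least $1+c'/k$ for some $c'>0$ and all large $k$. Then $y_2^k\to\infty$, which is a contradiction. Hence $|y^{k_*}-x_1|>r_1$ for some $k_*$.

*Step 4: positive mass.* Take $N_g=4n$ points of equal mass, with the same $\gamma$. Put $n$ points at each of $\pm\varepsilon e_1$, put $2n-1$ points at $x_1$, and put one point at $x_1+\varepsilon e_2$. Both clusters have mass $1/2$.

Coincident points move together, and the first $k_*$ iterates depend continuously on the masses of these four groups. As $n\to\infty$, they converge to the iterates of Steps 2 and 3. For large $n$, the last point is therefore at distance greater than $r_1$ from $x_1$ at step $k_*$. ∎
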